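# The Stability of Autoregressive Convolutional Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional conditional neural processes (ConvCNPs) can be run autoregressively (AR) to draw correlated samples, which also carries information beyond their receptive field. The theory behind this procedure concerns an ideal model that sees the entire context. In this work, we ask what the ideal model samples when its receptive field is finite. We show that, in the usual random order, its samples can diverge, *even though the data are Gaussian and every prediction is Bayes-optimal*. For finite-rank kernels we find the exact growth exponent. It is positive for every random sum of sinusoids on a long interval, outside a discrete set of receptive field sizes, while the loss in log-likelihood per target tends to zero. Over all bounded kernels and all receptive fields, the worst-case size of a sample at $N$ targets is $\exp(\Theta(\sqrt N))$. Finally, we prove that cropping the context with shifted windows at test time keeps samples bounded for every Hölder continuous kernel, in every dimension.

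## 1 Introduction

Conditional neural processes (CNPs) predict each target independently. Bruinsma et al. (2023) obtain joint predictions by sampling targets one at a time and adding each sample to the context. They analyse this procedure through the *ideal CNP*, the limit of infinite data and capacity. For a Gaussian process (GP), the ideal AR CNP is exact in every order.

Their strongest model, however, is the ConvCNP (Gordon et al., 2020), which only sees a window around each target. They observe that AR sampling carries structure well beyond this window. They also find that samples degrade when targets become dense, attribute this to densities not seen in training, and recommend a random order as the most robust choice. This suggests a question: *would a ConvCNP trained perfectly, at all densities, be safe to run in random order?*

The answer is no. Let $f(x)=A\cos x+B\sin x$ on the circle, with $A,B$ independent standard normals, and let the model see half of the circle. We prove that the denoised sample after $N$ random targets is asymptotic to

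$$Z\,N^{4/\pi-1},$$

where $Z$ is random, non-zero and constant in $x$. A model that predicts sinusoids optimally thus generates a constant function of unbounded height.

| Sampling scheme | Setting | Size of sample |
|---|---|---|
| Left to right (classical) | any GP on the line | exact marginals |
| Random order | finite-rank GP | $N^{\gamma+o(1)}$ |
| Random order | worst GP and windows | $\exp(\Theta(\sqrt N))$ |
| Random order, shifted windows | any Hölder GP | bounded |

*Table 1: Ideal AR CNPs with a finite receptive field.*

Our contributions, summarised in Table 1, are as follows.

- We identify the growth exponent $\gamma$ from the spectrum of a local regression operator (Proposition 2.1).
- We show that $\gamma>0$ is typical for sums of sinusoids, and that $\gamma$ can be of the order of the square root of the rank (Propositions 2.2 and 2.3).
- We prove a universal bound on the growth, and show that it is sharp up to the constant in the exponent (Proposition 2.4).
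- We give a remedy that needs no retraining (Proposition 4.1).

## 2 Autoregressive CNPs with a Finite Receptive Field

**Local CNPs.** Let $f$ be a centred GP on $\mathcal X$ with kernel $k$. Every observation carries independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Each input $x$ has a *window* $W(x)\ni x$, such as the *centred window* of all points within distance $R$. We call a CNP *local* if its prediction at $x$ depends only on the context points in $W(x)$.

Inputs are independent of $f$, so the expected log-likelihood is maximised by the posterior predictive given these visible points $S$. This is the *ideal local CNP*. It predicts $\mathcal N(w^\top y_S,\ \sigma^2+v)$, where

$$w=(K_S+\sigma^2I)^{-1}k_S(x),\qquad v=k(x,x)-w^\top k_S(x).\tag{1}$$

For a stationary kernel and centred windows it is translation equivariant, so it is the ideal ConvCNP with that receptive field.

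**AR sampling.** We start from an empty context. Write $m_n(x)$ and $\sigma^2+v_n(x)$ for the predictive mean and variance after $n$ steps. The rollout is

$$y_n=m_{n-1}(x_n)+s_nz_n,\qquad s_n^2=\sigma^2+v_{n-1}(x_n),\tag{2}$$

with $z_n$ independent standard normals. The function $m_n$ is the denoised sample of Bruinsma et al. (2023). We measure the noisy sample by $\rho_n=(n^{-1}\sum_{i\le n}y_i^2)^{1/2}$.

**Left-to-right order.** On the line, with centred windows and increasing targets, the outputs in any interval of length $R$ have exactly the correct joint law. Indeed, the points visible from $x_n$ lie in such an interval. Their outputs have the correct law by induction, and $y_n$ is drawn from its correct conditional. This is a standard property of decomposable graphical models (Lauritzen, 1996). In random order the argument fails, because a target can see two points that did not see each other.

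**The exact growth rate.** Now let the targets be i.i.d. from a distribution $\mu$, and write $\|\cdot\|$ for the norm of $L^2(\mu)$. The *finite-rank setting* consists of the following assumptions:

- $k(x,x')=\phi(x)^\top\phi(x')$ for a bounded measurable $\phi\colon\mathcal X\to\mathbb R^p$.
- The windows depend measurably on $x$, and are intervals, arcs, or members of a finite family.
- $G(x)=\int_{W(x)}\phi\phi^\top d\mu\succeq cI$ for some $c>0$ and all $x$.

Let $V$ be the span of the components of $\phi$, which is the space of sample paths. Define

$$(Tu)(x)=\phi(x)^\top G(x)^{-1}\int_{W(x)}\phi\,u\,d\mu .$$

This operator fits an element of $V$ to $u$ by least squares on the window, and evaluates the fit at $x$. It is Hilbert–Schmidt and fixes $V$. Hence $\lambda=\max\operatorname{Re}\operatorname{spec}T$ is at least $1$. Set $\gamma=\lambda-1$.

**Proposition 2.1 (Growth exponent).** *In the finite-rank setting, the following hold almost surely.*

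1. *Both $\|m_n\|$ and $\rho_n$ equal $n^{\gamma+o(1)}$.*
2. *If $\lambda$ is a semisimple eigenvalue and no other eigenvalue has real part $\lambda$, then $n^{-\gamma}m_n$ converges in $L^2(\mu)$ to a non-zero $u$ with $Tu=\lambda u$.*
3. *Given the inputs, the true law $P_n$ and the AR law $\mathrm{AR}_n$ of $y_{1:n}$ satisfy $\mathrm{KL}(P_n,\mathrm{AR}_n)=O(\log n)$.*

The proof is in Appendix A. Informally, the local average of the outputs follows $\dot u=(T-I)u$ in the time variable $\log n$. The exponent does not depend on the noise level. Part 3 shows that the normalised log-likelihood cannot detect the divergence, since its gap to the truth tends to zero.

In the example of Section 1,

$$(Tu)(x)=\frac2\pi\int_{-\pi/2}^{\pi/2}u(x+t)\cos t\,dt .$$

Its largest eigenvalue is $4/\pi$, and the corresponding eigenfunctions are the constants. A cosine arch fitted to a flat signal overshoots at its centre, and a centred window always evaluates the fit there.

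**Divergence is typical for sums of sinusoids.** Neither the circle nor the size of the window is essential.

**Proposition 2.2 (Generic divergence).** *Let $k(x,x')=\sum_{j=1}^qa_j\cos(\omega_j(x-x'))$ be non-constant, with $a_j>0$ and distinct $\omega_j\ge0$. For every radius $R$ outside a discrete set, and all sufficiently large $L$, centred windows and uniform targets on $[0,L]$ give $\gamma>0$.*

The proof is in Appendix B. The frequency response of $T$ equals $1$ at each $\omega_j$. Stability requires these points to be maxima, and nothing in the training objective enforces this.

**Proposition 2.3 (Largest exponent).** *In the finite-rank setting, consider a stationary kernel of rank $p$ on a circle or cyclic grid, with centred windows and uniform $\mu$. Then $\gamma\le\sqrt{2p}-1$. For every large even $p$, there is an example on a cyclic grid with $\gamma\ge c\sqrt p$, where $c>0$ is universal.*

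The proof is in Appendix C. In particular, no fixed power of $N$ bounds the growth, even in one dimension.

**The worst case.** We now drop all assumptions on rank and geometry.

**Proposition 2.4 (Worst-case growth).** *Fix $\sigma>0$, and let $N$ given targets be visited in uniformly random order.*

1. *For every kernel with $k(x,x)\le1$ and every choice of windows, the output at each target satisfies*
$$\mathbb E|y|\le\sqrt{1+\sigma^2}\;e^{\sqrt N/\sigma}.$$
2. *There is $c=c(\sigma)>0$ such that the following holds along an infinite sequence of $N$. On the cyclic grid $\mathbb Z_N$, there are a stationary kernel with $k(x,x)=1$ and translation-invariant windows, each covering more than $99.9\%$ of the grid, such that a rollout over the grid has $\mathbb P(|y_N|\ge e^{c\sqrt N})\to1$.*

The proof is in Appendix D. The kernel in part 2 has full rank and is well conditioned. Its windows are not intervals, but the same example is realised by a linear kernel with Euclidean balls as windows in high dimension.

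## 3 Connections to Other Sequential Samplers

For a GP, the rollout (2) samples from a Vecchia approximation (Vecchia, 1988), a procedure known in geostatistics as sequential Gaussian simulation. Guinness (2018) found that random orders often beat sorted orders in KL divergence. Kang et al. (2024) prove KL convergence for Matérn-type models with growing conditioning sets. Zhu et al. (2024) give Wasserstein bounds for radial neighbourhoods with a sufficiently large radius. Szabó and Zhu (2024) study Vecchia GPs through iterated local polynomial interpolation. These results give conditions for good behaviour, whereas Propositions 2.1–2.4 give rates of divergence.

Emery and Peláez (2011) compute the covariance of a sequential simulation with restricted neighbourhoods and compare it with the truth. Nussbaumer et al. (2018) compare such errors across orders. Most recently, Sigrist (2026) reports that neural Vecchia models can diverge when their learned scales are unbounded, and bounds their second moments relative to a Gaussian Vecchia base model. Our results show that, with fixed windows, the Gaussian base model can itself diverge. We know of no earlier growth exponent or sharp worst-case bound for this effect.

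Two classical ideas underlie Propositions 2.1 and 2.2. The stability of a repeated smoothing formula is governed by its frequency response (Greville, 1966). The growth of a generalised Pólya urn is governed by martingales built from left eigenvectors (Athreya and Karlin, 1968; Janson, 2004).

## 4 Stable Sampling with Shifted Windows

A least-squares fit can overshoot at the centre of its window, but it cannot increase the mean square over the whole window. This suggests letting the target fall anywhere in the window. We borrow shifted partitions from cycle spinning (Coifman and Donoho, 1995) and the Swin Transformer (Liu et al., 2021).

**Procedure 4.1 (AR sampling with shifted windows).** Let $\mathcal X\subset\mathbb R^d$ be a compact box. Fix finite partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal X$ into boxes of positive volume, called *tiles*, so that every tile lies in the window of each of its points. At step $n$:

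1. Draw $x_n\in\mathcal X$ and $j_n\in\{1,\dots,J\}$ uniformly and independently.
2. Hide all earlier samples outside the tile of $\mathcal P_{j_n}$ that contains $x_n$.
3. Sample $y_n$ from the local CNP.

Write $m_{n,j}$ for the predictive mean after $n$ steps when partition $j$ is used.

**Proposition 4.1 (Stability of shifted windows).** *Suppose $\mathbb E(f(x)-f(x'))^2\le C|x-x'|^{2\kappa}$ for some $\kappa\in(0,1]$, and apply Procedure 4.1 to the ideal local CNP.*

1. *Almost surely, $\rho_n$ converges to a finite limit and $\sup_{n,j}\|m_{n,j}\|<\infty$.*
2. *Suppose also that $k$ has finite rank with real-analytic features. Join two tiles if they overlap in positive volume, and suppose that the resulting graph is connected. Then, almost surely, all $m_{n,j}$ converge in $L^2$ to a single non-zero function in $V$.*

The proof is in Appendix E. For the kernels of Proposition 2.2, two staggered partitions therefore turn a divergent sample into a sum of sinusoids with the correct frequencies, coherent across the entire domain. This holds however small the receptive field is.

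## 5 Limitations and Conclusion

A finite receptive field and a random order are enough to make AR samples diverge, with no error in learning. The divergence can be invisible to the normalised log-likelihood, and it can be removed at test time.

Our results concern ideal models and Gaussian data. We do not determine whether centred windows are stable for the exponentiated-quadratic or Matérn kernels, so we do not claim to explain the particular bias observed by Bruinsma et al. (2023). For windows that are intervals, the worst case exceeds every power of $N$ and is at most $\exp(O(\sqrt N))$, but its exact order remains open. Finally, shifted windows guarantee stability, but they need not reproduce the true law.

## A Proof of Proposition 2.1

Throughout, $\mathcal F_n$ is the history after $n$ steps, and constants may change from line to line. We use the theorem of Robbins and Siegmund (1971): if non-negative adapted sequences satisfy $\mathbb E[U_{n+1}\mid\mathcal F_n]\le(1+a_n)U_n+c_n$ with $\sum_n(a_n+c_n)<\infty$ a.s., then $U_n$ converges a.s. to a finite limit.

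**A linear recursion.** Let $\mathcal H=L^2(\mu;\mathbb C^p)$ and define

$$\psi(x')=\mathbf 1\{x'\in W(\cdot)\}\,\phi(x')\in\mathcal H,\qquad b_n=\sum_{i\le n}\psi(x_i)y_i,\qquad \Psi u=\int\psi\,u\,d\mu .$$

Let $G_n(x)$ be the empirical version of $G(x)$. Let $A_n,A\colon\mathcal H\to L^2(\mu)$ be multiplication by $\phi^\top(G_n+\sigma^2I/n)^{-1}$ and by $\phi^\top G^{-1}$, respectively. The weight-space form of (1) is $m_n=A_nb_n/n$. Also $T=A\Psi$, so the compact operator $M=\Psi A$ has the same non-zero eigenvalues as $T$, with the same Jordan structure.

The windows form a VC class, so $\sup_x|G_n-G|=O(\sqrt{\log n/n})$ a.s. Therefore

$$v_n(x)=\sigma^2\phi(x)^\top(nG_n(x)+\sigma^2I)^{-1}\phi(x)=O(1/n)$$

uniformly in $x$. Under the true law, step $i$ has cross-entropy $\frac12\log(2\pi e s_i^2)$ and conditional entropy at least $\frac12\log(2\pi e\sigma^2)$. So the KL divergence is at most $\sum_{i\le n}v_{i-1}(x_i)/(2\sigma^2)$, which proves part 3.

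For $n\ge n_0$, replace $A_n$ by $A$ whenever their multipliers differ by more than $n^{-1/3}$ in supremum norm. With probability tending to one as $n_0\to\infty$, this never changes the process. For $n<n_0$ the multipliers are bounded deterministically. We may therefore assume that they differ by at most $Cn^{-1/3}$ surely. Then

$$b_{n+1}=(I+M/n)b_n+\eta_n+\xi_{n+1},\tag{3}$$

where $\eta_n=\Psi(A_n-A)b_n/n$, the $\xi_n$ are martingale differences, and

$$\|\eta_n\|\le Cn^{-4/3}\|b_n\|,\qquad \mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le C(1+n^{-2}\|b_n\|^2).\tag{4}$$

**Upper bound.** Fix a small $\epsilon>0$. The Hilbert norm

$$|b|_*^2=\int_0^\infty\|e^{t(M-\lambda-\epsilon)}b\|^2dt$$

is equivalent to $\|\cdot\|$ and satisfies $\operatorname{Re}\langle Mb,b\rangle_*\le(\lambda+\epsilon)|b|_*^2$. By (3) and (4),

$$\mathbb E|b_{n+1}|_*^2\le\big(1+2(\lambda+\epsilon)/n+Cn^{-4/3}\big)\mathbb E|b_n|_*^2+C.$$

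Since $\lambda\ge1$, this gives

$$\mathbb E\|b_n\|^2\le Cn^{2\lambda+2\epsilon}.\tag{5}$$

Hence $\mathbb Ey_n^2\le Cn^{2\gamma+2\epsilon}$, so $\sum_ny_n^2n^{-1-2\gamma-3\epsilon}<\infty$ a.s. It follows that $\rho_n^2=O(n^{2\gamma+3\epsilon})$. Moreover,

$$\|m_n\|\le C\|b_n\|/n\le C\rho_n.$$

For part 1, it remains to bound $\|m_n\|$ from below.

**Lower bound.** Choose an eigenvalue $\zeta$ with real part $\lambda$ and a non-zero bounded functional $\ell_0$ with $\ell_0T=\zeta\ell_0$. Put $\ell=\ell_0A$. Then $\ell M=\zeta\ell$. Also $\ell\Psi=\zeta\ell_0\ne0$, so $\int|\ell\psi|^2d\mu>0$.

Let $\pi_n=\prod_{i=1}^{n-1}(1+\zeta/i)\sim n^\zeta/\Gamma(1+\zeta)$ and $Z_n=\ell(b_n)/\pi_n$. Then

$$Z_{n+1}-Z_n=\ell(\eta_n+\xi_{n+1})/\pi_{n+1}.$$

By (4) and (5), the first term has $L^2$ norm $O(n^{-4/3+\epsilon})$. The second is a martingale difference with variance $O(n^{-2+2\epsilon})$. So $Z_n$ converges to some $Z$, a.s. and in $L^2$. Since

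$$n\,\ell_0(m_n)=\pi_nZ_n+O(n^{-1/3}\|b_n\|),$$

we obtain $\liminf n^{-\gamma}\|m_n\|\ge c|Z|$.

**The limit is non-zero.** Given all inputs, $(\operatorname{Re}Z,\operatorname{Im}Z)$ is centred Gaussian. It is therefore either a.s. zero or a.s. non-zero. Let $E$ be the event, determined by the inputs, on which it is a.s. zero.

The coefficient of $s_jz_j$ in $b_n$ is the solution of

$$\beta_j=\psi(x_j),\qquad\beta_{n+1}=\beta_n+\psi(x_{n+1})\,(A_n\beta_n)(x_{n+1})/n.$$

This sequence satisfies (3) and (4), without the additive $1$ in (4). The argument for (5) gives $\mathbb E\|\beta_n\|^2\le C(n/j)^{2\lambda+2\epsilon}$, with $C$ independent of $j$. As above, $\ell(\beta_n)\pi_j/\pi_n$ converges in $L^2$ to a limit $U_j$, and

$$\big(\mathbb E|U_j-\ell\psi(x_j)|^2\big)^{1/2}\le C\sum_{n\ge j}n^{-4/3}(n/j)^\epsilon+C\Big(\sum_{n\ge j}n^{-2}(n/j)^{2\epsilon}\Big)^{1/2}\le Cj^{-1/3}.$$

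Now $\mathbb E[Zz_j\mid\text{inputs}]=s_jU_j/\pi_j$, so $U_j=0$ on $E$. Hence $\mathbb E[\mathbf 1_E|\ell\psi(x_j)|^2]\to0$.

On the other hand, $\mathbf 1_E$ can be approximated in $L^1$ by functions of finitely many inputs, and $\ell\psi$ is bounded. So the same expectation tends to $\mathbb P(E)\int|\ell\psi|^2d\mu$. Thus $\mathbb P(E)=0$, which proves part 1.

**Convergence.** Under the assumption of part 2, let $P$ be the spectral projection of $M$ at $\lambda$, so that $PM=MP=\lambda P$. Then $Pb_n/\pi_n$ converges a.s., exactly as $Z_n$ does.

Choose $\lambda'\in(\lambda-\frac16,\lambda)$ larger than the real part of every other point of the spectrum. Equip $\ker P$ with a norm $|\cdot|_*$ as above, using $\lambda'$ in place of $\lambda+\epsilon$. Then $b_n'=(I-P)b_n$ satisfies

$$\mathbb E[|b'_{n+1}|_*^2\mid\mathcal F_n]\le(1+2\lambda'/n)|b_n'|_*^2+Cn^{-4/3}\|b_n\|^2+C.$$

After division by $n^{2\lambda'}$, the last two terms have summable expectations, by (5) with $\epsilon$ small. By Robbins–Siegmund, $\|b_n'\|=O(n^{\lambda'})$ a.s.

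So $n^{-\lambda}b_n\to b$ with $Mb=\lambda b$, and $n^{-\gamma}m_n\to u=Ab$ with $Tu=\lambda u$. The lower bound shows that $u\ne0$. ∎

## B Proof of Proposition 2.2

The space $V$ is spanned by the functions $\cos\omega_jt$ and $\sin\omega_jt$. It is invariant under translation and reflection, and the finite-rank assumptions hold on $[0,L]$.

Let $P_R$ be the orthogonal projection onto $V$ in $L^2[-R,R]$. Write $(P_Ru)(0)=\int_{-R}^RK_Ru$, where $K_R\in V$ is even. Put

$$F_R(\xi)=\int_{-R}^RK_R(t)\cos(\xi t)\,dt.$$

Then $F_R(\omega_j)=1$ for every $j$.

**The response exceeds one.** Fix a non-zero frequency $\omega$ among the $\omega_j$, and let $g(t)=t\sin\omega t$. Since $g(0)=0$,

$$F_R'(\omega)=(g-P_Rg)(0).$$

This is real-analytic in $R>0$. We show that it is non-zero for small $R$.

The even part $V_e$ of $V$ consists of the even solutions of $\prod_j(D^2+\omega_j^2)u=0$. It therefore has a basis $u_i(t)=t^{2i}+O(t^{2q})$ for $0\le i<q$. Likewise, $V_e\oplus\mathbb Rg$ consists of the even solutions of this equation with one more factor $D^2+\omega^2$. It contains a function $u_q(t)=t^{2q}+O(t^{2q+2})$, which is not in $V_e$. So $g-au_q\in V_e$ for some $a\neq0$.

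As $R\to0$, we have $R^{-2i}u_i(Rt)\to t^{2i}$ uniformly on $[-1,1]$, for $0\le i\le q$. On even functions, $P_R$ is the projection onto $V_e$. Hence

$$R^{-2q}F_R'(\omega)\to a\,\mathcal L_{2q}(0)\ne0,$$

where $\mathcal L_{2q}$ is the monic Legendre polynomial. Outside a discrete set of radii, we conclude that $F_R'(\omega)\ne0$, and so $\max F_R>1$.

**Passing to a bounded interval.** Let $T_L$ be the operator on $[0,L]$ for $L\ge2R$. Let $\zeta_i$ be its eigenvalues and $\lambda_L$ their largest real part. Near the boundary the windows are truncated, so $T_L$ need not be normal, and we argue through traces.

All windows have length between $R$ and $2R$. By translation invariance of $V$, the kernel of $T_L$ with respect to Lebesgue measure is bounded uniformly in $L$. It vanishes for $|x-x'|>R$, and otherwise equals $K_R(x'-x)$ when $R\le x\le L-R$.

Weyl's inequality gives $\sum_i|\zeta_i|^2\le\|T_L\|_{\rm HS}^2\le CL$. For $j\ge2$, Lidskii's theorem gives $\sum_i\zeta_i^j=\operatorname{tr}T_L^j$. This trace is the integral of a cyclic product of $j$ kernels, so

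$$|\operatorname{tr}T_L^j|\le C^jL,\qquad L^{-1}\operatorname{tr}T_L^j\to\frac1{2\pi}\int F_R^j\,d\xi .$$

Summing the exponential series, we obtain for every $s>0$

$$\frac1{2\pi}\int F_R^2e^{sF_R}d\xi=\lim_{L\to\infty}\frac1L\sum_i\zeta_i^2e^{s\zeta_i}\le C\exp\big(s\liminf_{L\to\infty}\lambda_L\big).$$

Take logarithms, divide by $s$ and let $s\to\infty$. This gives $\liminf_L\lambda_L\ge\max F_R>1$. ∎

## C Proof of Proposition 2.3

**Upper bound.** Here $T$ is convolution with the reproducing kernel $K$, at $0$, of $V\subset L^2(W)$, where $W=W(0)$. Since $\int_WK^2d\mu=K(0)$,

$$\lambda\le\int_W|K|\,d\mu\le(\mu(W)K(0))^{1/2}.$$

Let $I=[0,R]$, and let $K_I$ be the reproducing kernel of the restriction of $V$ to $I$. For $s\in I$ we have $I-s\subset W$, so translation invariance gives

$$K(0)=\sup_{u\in V}\frac{u(0)^2}{\int_Wu^2d\mu}\le K_I(s,s).$$

Averaging over $s\in I$ yields $K(0)\le p/\mu(I)\le2p/\mu(W)$.

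**Lower bound.** Let $R=p/2$, $\mathcal X=\mathbb Z_{6R}$ and $\theta=\pi/(3R)$. Let $j_1$ be a multiple of $6$ nearest to $R^{1/4}$. Take the $2R$ frequencies $j\theta$ with $j\equiv\pm1\pmod6$, and replace $\pm\theta$ by $\pm j_1\theta$. Let $k$ have equal spectral mass at these frequencies.

On the window $\{-R,\dots,R\}$, define

$$\tau(t)=\sin(\theta(R-|t|)),\qquad u=\delta_R+\delta_{-R}-\delta_0+a\tau,\qquad a=\frac{2(\cos\theta-\cos j_1\theta)}{\sin\theta}.$$

Extending $\tau$ by zero, we have

$$\tau(t+1)+\tau(t-1)-2\cos\theta\,\tau(t)=\sin\theta\,(\delta_R+\delta_{-R}-\delta_0)(t).$$

Therefore

$$\sum_tu(t)e^{i\xi t}=(2\cos R\xi-1)\,\frac{\cos\xi-\cos j_1\theta}{\cos\xi-\cos\theta},$$

which vanishes at all $2R$ frequencies. By the Vandermonde determinant, the restriction of $V$ to the window has dimension $2R$. So $G$ is invertible and this restriction equals $u^\perp$. The eigenvalue of $T$ on constants is thus

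$$1-u(0)\,\frac{\sum_tu(t)}{\sum_tu(t)^2}.$$

Since $a\asymp R^{-1/2}$, we have $u(0)\to-1$, $\sum u\asymp\sqrt R$ and $\sum u^2\asymp1$. The eigenvalue is therefore at least $c\sqrt p$. ∎

## D Proof of Proposition 2.4

**Upper bound.** Let $\Phi$ evaluate functions in the reproducing kernel Hilbert space (RKHS) of $k$ at the visible points. Then $w=(\Phi\Phi^*+\sigma^2I)^{-1}\Phi k(x,\cdot)$, so

$$|w|_2\le\sup_{t\ge0}\frac t{t^2+\sigma^2}=\frac1{2\sigma}.\tag{6}$$

Let $F_n$ be the largest value of $\mathbb E|y|$ at a target $x$ sampled directly after a set $S$ of $n$ targets in random order. The maximum is over $S$ and $x$. Put $s=\sqrt{1+\sigma^2}$, so that $F_0\le s$.

The weights at $x$ depend on $S$ but not on its order. Each point of $S$ has a uniformly random position, and given the set of its predecessors, these are in random order. Its output therefore has $\mathbb E|y|\le n^{-1}\sum_{j<n}F_j$. By (6), $|w|_1\le\sqrt n/(2\sigma)$, so

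$$F_n\le s+\frac1{2\sigma\sqrt n}\sum_{j=0}^{n-1}F_j .$$

Since

$$\sum_{j=0}^{n-1}e^{\sqrt j/\sigma}\le\int_0^ne^{\sqrt t/\sigma}dt\le2\sigma\sqrt n\,(e^{\sqrt n/\sigma}-1),$$

induction gives $F_n\le se^{\sqrt n/\sigma}$. Conditioning on the predecessors of a given target proves part 1.

**The construction.** Let $q=2500$, and let $N\equiv1\pmod{2q}$ be a large prime. The set $H$ of non-zero $q$th powers in $\mathbb Z_N$ is symmetric and has $(N-1)/q$ elements.

Set $a(0)=0$ and $a(t)=1-q\mathbf 1_H(t)$ for $t\ne0$. Then $-a$ is a sum of $q-1$ non-trivial multiplicative characters. Gauss sums have modulus $\sqrt N$, so the symmetric matrix $\mathsf A=(a(x-x'))$ has norm at most $q\sqrt N$. Define

$$K=I+\frac{\mathsf A}{q^2\sqrt N},\qquad W(x)=\{x':x'-x\notin H\},\qquad\alpha=\frac1{(1+\sigma^2)q^2\sqrt N}.$$

The matrix $K$ is positive definite. Viewed as the Gram matrix of $N$ unit vectors, it makes $W(x)$ an open ball of radius $\sqrt2$.

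By (1), the weights on the visible set $S$ are $w=\alpha(I+\alpha\mathsf A_S)^{-1}\mathbf 1$. Since $\|\alpha\mathsf A_S\|\le1/q$, we have $|w/\alpha-\mathbf 1|_2\le\sqrt N/(q-1)$. The rollout therefore reads

$$y_n=\alpha\sum_{j<n}(1+e_{nj})y_j+s_nz_n,\tag{7}$$

where $e_{nj}=-1$ for invisible points and

$$\sum_{j<n}e_{nj}^2\le\frac Nq+\frac N{(q-1)^2}\le\frac{2N}q=:\Delta^2.$$

**The errors are spread out in time.** Let $n_0=\lceil N/2\rceil$ and $l=\lceil1/\alpha\rceil$. Define blocks of indices $B_i=(n_0+(i-1)l,\ n_0+il]$ for $i\ge0$. Fix $n>n_0$ and $i$, and put $Y=\sum_{j\in B_i,\,j<n}|e_{nj}|$.

Condition on $x_n$ and the set of its predecessors. Then $Y$ is a sum of at most $l$ draws without replacement from a fixed list of non-negative numbers. The list has maximum at most $\Delta$ and mean square at most $2\Delta^2/N=4/q$.

The moment generating function of such a sum is at most that for draws with replacement (Hoeffding, 1963, Theorem 4). Take $t=\log N/(4\Delta)$ and use $e^u\le1+u+u^2e^u$ for $u\ge0$. Since $l=O(\sqrt N)$,

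$$\log\mathbb Ee^{tY}\le\frac{2tl}{\sqrt q}+\frac{2l\,t^2\Delta^2N^{1/4}}N=\frac{2tl}{\sqrt q}+o(1).$$

So $\mathbb P(Y>2l/\sqrt q+12\Delta)\le2N^{-3}$. Also $12\Delta\le l/\sqrt q$, because $l\ge q^2\sqrt N$. With probability $1-O(1/N)$, the order therefore satisfies

$$\sum_{j\in B_i,\,j<n}|e_{nj}|\le\frac{3l}{\sqrt q}=0.06\,l\qquad\text{for all }i\text{ and all }n>n_0.\tag{8}$$

**Growth.** Fix an order satisfying (8). Let $g_j=0$ before $B_0$, let $g_j=1$ on $B_0$, and let $g_n=\alpha\sum_{j<n}(1+e_{nj})g_j$ for $n>n_0$. Put $S_n=\sum_{j\le n}g_j$. We claim that

$$|g_n-\alpha S_{n-1}|\le\tfrac12\alpha S_{n-1}\qquad(n>n_0).\tag{9}$$

Suppose that (9) holds before some $n\in B_r$. Then all earlier $g_j$ are non-negative. Let $\Sigma_i$ be the value of $S$ at the end of $B_i$ for $i<r$, and let $\Sigma_r=S_{n-1}$.

For $1\le i<r$ we have $\Sigma_i\ge(1+\alpha/2)^l\Sigma_{i-1}\ge\frac32\Sigma_{i-1}$, so $\sum_{i\le r}\Sigma_i\le4S_{n-1}$. Also $g_j\le\frac32\alpha\Sigma_i$ for $j\in B_i$ with $j<n$; for $i=0$ this follows from $\alpha l\ge1$. By (8),

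$$\sum_{j<n}|e_{nj}|g_j\le0.06\,l\cdot\tfrac32\alpha\cdot4S_{n-1}\le\tfrac12S_{n-1}.$$

This proves (9). Hence $g_N\ge\frac12(1+\alpha/2)^{N-1-n_0}\ge e^{3c\sqrt N}$ for some $c=c(\sigma)>0$.

Write the solution of (7) as $y_N=\sum_j\Gamma_js_jz_j$. The sequence $g$ solves the same recursion with a forcing term $h$ supported on $B_0$, so $g_N=\sum_j\Gamma_jh_j$. By (6), $|h|_2=O(N)$. Cauchy–Schwarz now shows that, given the order, $y_N$ is a centred Gaussian with standard deviation at least $\sigma g_N/|h|_2\ge e^{2c\sqrt N}$. Part 2 follows. ∎

## E Proof of Proposition 4.1

Fix a partition $\mathcal P_j$. The cropped predictor is the exact GP posterior for the kernel

$$k_j(x,x')=k(x,x')\,\mathbf 1\{x,x'\text{ share a tile of }\mathcal P_j\}.$$

Let $v_{n,j}$ be its posterior variance, $K$ its Gram matrix at $x_{1:n}$, and $|\cdot|_H$ its RKHS norm. Put $\beta=2\kappa/(2\kappa+d)$ and

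$$Q(h)=\|h\|^2+\frac{\sigma^2}n|h|_H^2,\qquad Q_n(h)=\frac1n\sum_{i\le n}h(x_i)^2+\frac{\sigma^2}n|h|_H^2 .$$

Below, $O(\cdot)$ may hide a finite random constant.

**Comparing the two forms.** Within a tile, $|h(x)-h(x')|\le C|h|_H|x-x'|^\kappa$. Averaging over a cube of side $cn^{-1/(2\kappa+d)}$ in the tile gives

$$h(x)^2\le Cn^{1-\beta}Q(h).\tag{10}$$

Choose an $n^{-1/\kappa}$-net in each tile. Let $H_0$ be the span of the functions $k_j(x,\cdot)$ at the net points, so that $\dim H_0\le Cn^{d/\kappa}$. On $H_0$, the form $Q_n$ has mean $Q$. It is a sum of $n$ independent non-negative forms, each at most $Cn^{-\beta}Q$ by (10).

The matrix Chernoff bound (Tropp, 2012) states that, for independent $D\times D$ matrices $0\preceq X_i\preceq bI$ with $\sum\mathbb EX_i=I$,

$$\mathbb P\Big(\lambda_{\min}\Big(\sum X_i\Big)\le1-\delta\Big)\le De^{-\delta^2/(2b)}.$$

By Borel–Cantelli, a.s. $Q_n\ge(1-n^{-\beta/3})Q$ on $H_0$ for all large $n$.

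Now let $h_0$ be the projection of a general $h$ onto $H_0$. The difference vanishes on the nets, so $\|h-h_0\|_\infty\le C|h|_H/n$. Hence $Q(h)$ equals $Q(h_0)+\sigma^2|h-h_0|_H^2/n$ up to a factor $1+O(n^{-1/2})$, and likewise for $Q_n$. On the whole RKHS we obtain, for large $n$,

$$Q\le(1+Cn^{-\beta/3})\,Q_n.\tag{11}$$

By (10) and (11),

$$v_{n,j}(x)=\frac{\sigma^2}n\sup_h\frac{h(x)^2}{Q_n(h)}=O(n^{-\beta})$$

uniformly in $x$. Consequently,

$$\log\det(I+K/\sigma^2)=\sum_{i\le n}\log\big(1+v_{i-1,j}(x_i)/\sigma^2\big)=O(n^{1-\beta}).\tag{12}$$

**The predictor removes the noise.** Substituting the posterior mean into $Q_n$ gives

$$Q_n(m_{n,j})=\rho_n^2-Y/n,\qquad Y=y^\top(I+K/\sigma^2)^{-1}y.$$

Given the inputs and the choices of partition, $y=y_{1:n}$ is centred Gaussian. Its covariance has determinant $\prod_is_i^2\ge\sigma^{2n}$. So $Y$ is distributed as $\sum_i\nu_iz_i^2$, and by (12) the geometric mean $\bar\nu$ of the $\nu_i$ is at least $\sigma^2(1-O(n^{-\beta}))$.

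Convexity of $u\mapsto\log(1+e^u)$ gives, for $t>0$,

$$\mathbb Ee^{-tY}=\prod_i(1+2t\nu_i)^{-1/2}\le(1+2t\bar\nu)^{-n/2}.$$

The usual chi-squared calculation then yields $\mathbb P(Y\le(1-\delta)n\bar\nu)\le e^{-n\delta^2/4}$. Take $\delta=n^{-1/3}$ and apply Borel–Cantelli and (11). Almost surely,

$$\|m_{n,j}\|^2\le\rho_n^2-\sigma^2+O(n^{-\beta/3})(1+\rho_n^2).\tag{13}$$

**Boundedness.** By (13),

$$\mathbb E[y_{n+1}^2\mid\mathcal F_n]=\frac1J\sum_j\int(m_{n,j}^2+\sigma^2+v_{n,j})\,d\mu\le\rho_n^2+O(n^{-\beta/3})(1+\rho_n^2).$$

Let $a_n\ge0$ be the smallest number with

$$\mathbb E[1+\rho_{n+1}^2\mid\mathcal F_n]\le(1+a_n)(1+\rho_n^2).$$

Then $a_n$ is adapted, and $a_n=O(n^{-1-\beta/3})$ a.s. By Robbins–Siegmund, $\rho_n$ converges. Together with (13), this proves part 1.

**Convergence for finite rank.** Take the features to be linearly independent. Procedure 4.1 is the rollout (2) on $\mathcal X\times\{1,\dots,J\}$, where the window of $(x,j)$ is the tile of $\mathcal P_j$ containing $x$, times $\{1,\dots,J\}$. By analyticity, the finite-rank assumptions hold.

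Let $\Pi_j$ be the orthogonal projection onto the functions that agree with a member of $V$ on each tile of $\mathcal P_j$. Then $(Tu)(\cdot,j)=\Pi_j\bar u$, where $\bar u=J^{-1}\sum_ju(\cdot,j)$. Exchanging the two factors shows that $T$ has the same non-zero eigenvalues and Jordan structure as $J^{-1}\sum_j\Pi_j$. This operator is self-adjoint with spectrum in $[0,1]$.

So $\gamma=0$, and part 2 of Proposition 2.1 gives a non-zero limit $u$ with $Tu=u$. Then $\bar u=J^{-1}\sum_j\Pi_j\bar u$, which forces $\Pi_j\bar u=\bar u$ for every $j$. Thus $u(\cdot,j)=\bar u$ for all $j$, and $\bar u$ agrees with a member of $V$ on every tile. By analyticity, these members coincide on tiles that overlap in positive volume. Connectedness gives $\bar u\in V$. ∎
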